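# Optimal Values of Constrained Intermittently Observable MDPs: Noncomputability and a Sharp Erasure Threshold for Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state of a finite Markov decision process reaches the controller only with probability $\rho$ per step, the constrained average-reward problem becomes an infinite linear program (LP). For recurrent models this LP is known to have no duality gap. We ask what can be computed from it, for feasible recurrent models with rational data and one constraint. Under strict feasibility the value is computable. At the smallest feasible budget, for every rational $\rho\in(0,1)$, the optimal values are exactly the upper semicomputable reals. Six states with positive transition probabilities and sufficiently many actions produce all of them. As a consequence, age truncation can converge more slowly than every computable rate. Solvability of the dual LP is $\Sigma^0_2$-complete. We also find a sharp threshold: with $m\ge2$ actions and any number of states, all upper semicomputable reals occur if and only if $\rho<1-1/m$.

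## I. Introduction

Linear programming is the standard tool for Markov decision processes (MDPs) with constraints [2]. For a finite recurrent MDP with rational data, it gives a rational optimal value and an optimal Lagrange multiplier whenever the constraint can be met.

In an intermittently observable MDP (IOMDP), each state report is erased independently with probability $1-\rho$. Chen and Liew [3] studied the discounted problem and bounded the error caused by truncating the age of the last report. Avrachenkov, Dhiman and Kavitha [1] treated average rewards with a constraint. They showed that recurrence of the underlying MDP excludes a duality gap, stated that the dual LP is solvable, and left the justification of age truncation open. It is natural to seek an effective version of their theorem, with a bound on the multiplier or a rule for choosing the truncation level.

The literature without constraints supports this hope. Long-run values of general partially observable MDPs cannot be approximated [4]. However, approximation is possible for ergodic blind MDPs, although exact comparison with a threshold is undecidable [5]. It is also possible for revealing models, which include IOMDPs [6]. In both classes, every value is a computable number. Dual optima of infinite constrained LPs need not exist [7], but that alone does not prevent computing the value.

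In this paper we show that recurrence admits no effective version of strong duality. For feasible recurrent models with rational data, $0<\rho<1$ and one constraint, we prove the following.

- The optimal values are exactly the upper semicomputable reals. For vector rewards, the achievable sets are exactly the nonempty, compact, convex, effectively closed sets. Six states suffice if the number of actions is unrestricted (Theorem 1).
- The value cannot be approximated by an algorithm, and dual solvability is $\Sigma^0_2$-complete (Theorem 2).
- With $m\ge2$ actions and unrestricted state space, noncomputable values occur for every such $\rho$. All upper semicomputable reals occur precisely when $m(1-\rho)>1$ (Theorem 3).

The noncomputable values arise at the smallest feasible budget. This restriction is necessary, since strict feasibility gives geometric convergence of truncation (Lemma 2). The absence of a duality gap in [1] is unaffected. The solvability assertion in [1, Theorem 3(ii)], read as attainment of the optimum, needs a further hypothesis. Section V gives a two-state counterexample.

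Several ingredients are classical. Embedding signed matrices in stochastic ones goes back to Turakainen [8], and testing equality by a square is standard for probabilistic automata [9]. Equalities of infinite expansions yield undecidability results for fractals [10], [11]. Computation on expanding rows appears in hyperbolic tilings [12]. The form of our characterization follows the entropy theorem of Hochman and Meyerovitch [13]. The difficulties specific to IOMDPs are to stop observations from disrupting the computation, to know the minimal cost exactly, and to reach the exact threshold in $\rho$.

## II. Constrained Finite MDP Model

The model has states $\mathcal S$, actions $\mathcal A$, transition matrices $P_a$, reward $r(s,a)$, cost $c(s,a)$ and budget $B$. The controller maximizes the long-run average reward while keeping the long-run average cost at most $B$. Before each decision it sees the state with probability $\rho$, independently of everything else, and otherwise sees nothing. Put $q=1-\rho$. We assume throughout:

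**A.1** *The sets $\mathcal S,\mathcal A$ are finite, all data are rational, and $0<\rho<1$.*

**A.2** *The MDP is recurrent: each deterministic stationary policy of the fully observed model gives an irreducible chain.*

**A.3** *The constraint is feasible under intermittent observation.*

A model satisfying A.1–3 is called an *instance*. It is *strictly feasible* if some policy has average cost below $B$. We write $\|\cdot\|$ for the maximum norm.

## III. IOMDP Model

### A. Belief MDP

Beliefs are the row vectors $e_sP_{a_1}\cdots P_{a_t}$, $t\ge0$. Under action $a$, the belief kernel $Q$ moves $b$ to $bP_a$ with probability $q$, and to $e_i$ with probability $\rho(bP_a)_i$. Probabilities are added when these beliefs coincide. Let $R(b,a)=b\,r(\cdot,a)$ and $C(b,a)=b\,c(\cdot,a)$.

A probability measure $x$ on belief-action pairs is *invariant* if $\sum_a x(b',a)=\sum_{b,a}Q(b'|b,a)x(b,a)$ for all $b'$. By the unichain property [1, Theorem 1], these are the occupation measures of stationary randomized policies. In reward form, the primal LP of [1] is
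$$V=\sup\Big\{\sum xR:\ x\text{ invariant},\ \sum xC\le B\Big\}.\tag{1}$$
Its dual minimizes $\psi+\lambda B$ over $\psi\in\mathbb R$, $\lambda\ge0$ and bounded $\phi$, subject to
$$\psi+\phi(b)\ge R(b,a)-\lambda C(b,a)+\sum_{b'}Q(b'|b,a)\phi(b')\quad\text{for all }b,a.\tag{2}$$
The dual is *solvable* if its infimum is attained.

We need the following notions; see [14].

- **Computable reals.** A real is *computable* if an algorithm approximates it to any requested accuracy. It is *upper semicomputable* if it is the infimum of a computable sequence of rationals.
- **Effectively closed sets.** A subset of $\mathbb R^d$ is *effectively closed* if its complement is a computably enumerable (c.e.) union of rational open balls. For a finite alphabet $\Gamma$, a subset of $\Gamma^{\mathbb N}$ is effectively closed if it is defined by a c.e. list of forbidden prefixes.
- **Random reals.** By Solovay's criterion, a real is *Martin-Löf random* exactly when it lies in only finitely many members of every c.e. sequence of rational intervals of finite total length. Such a real is not computable. If $\Omega$ is Chaitin's halting probability, then $-\Omega$ is upper semicomputable and random.
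- **The class $\Sigma^0_2$.** It consists of the conditions $\exists n\,\forall k\,(\cdots)$ with a decidable inner part. Finiteness of a c.e. set is complete for this class.

### B. Plans and truncation

A *plan* $\omega=(s;a_0,a_1,\dots)$ lists an observed state and the actions to be used until the next observation. Plans form a compact space. With $b_0=e_s$ and $b_{t+1}=b_tP_{a_t}$, define the continuous functions
$$G_f(\omega)=\rho\sum_{t\ge0}q^t\,b_tf(\cdot,a_t),\qquad T(\omega)=\rho\sum_{t\ge0}q^t\,b_{t+1},\qquad \Delta(\omega)=T(\omega)-e_s .$$
Here $T(\omega)$ is the law of the next observed state. A probability measure $\mu$ on plans is *balanced* if $\int\Delta\,d\mu=0$.

**Lemma 1 [Plans].** *Assume A.1–2.*

*(i) The formula $x(b,a)=\rho\sum_tq^t\mu(b_t=b,a_t=a)$ maps the balanced measures onto the invariant ones. The average of $f$ under $x$ is $\int G_f\,d\mu$.*

*(ii) For any choice of one plan $\omega_s$ per state, the matrix with rows $T(\omega_s)$ is irreducible, and these plans carry a balanced measure. The support of every balanced measure contains a plan for each state.*

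*(iii) Let $Z$ be a closed set containing a plan for each state. Let $g_Z(f)$ be the maximum of $\int G_f\,d\mu$ over balanced measures on $Z$. Then*
$$g_Z(f)=\min_{y\in\mathbb R^{\mathcal S}}\ \max_{\omega\in Z}\big(G_f(\omega)+\Delta(\omega)y\big).\tag{3}$$
*When $Z$ contains all plans, this number, denoted $g(f)$, is computable uniformly from the model and a rational $f$.*

**Proof** is in Appendix A. □

Put $D(\lambda)=\lambda B+g(r-\lambda c)$. Let $G_f^K$ and $T^K$ be the above sums restricted to $t<K$. The *$K$-truncated LP* maximizes $\int G_r^K d\mu+q^K\|r\|$ over probability measures on $\mathcal S\times\mathcal A^K$, subject to
$$\int T^Kd\mu\le\int e_s\,d\mu\quad\text{(componentwise)},\qquad \int G_c^Kd\mu\le B+q^K\|c\|.$$
Its value $V_K$ is rational. The next lemma follows from standard convex analysis.

**Lemma 2 [Convergence].** *Assume A.1–3.*

*(i) $V=\inf_{\lambda\ge0}D(\lambda)=\lim_KV_K$, and $V_K\ge V$. In particular, $V$ is upper semicomputable.*

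*(ii) The dual is solvable if and only if $D$ attains its infimum. Strict feasibility implies solvability. Solvability implies $V_K-V=O(q^K)$, so that $V$ is computable.*

**Proof** is in Appendix A. □

## IV. Limits of Strong Duality

Our constructions express an effectively closed set by one equation involving two discounted sums. For a sequence $w$ over an alphabet $\Gamma^k\times\Theta$, its *data sequence* is the concatenation of its $\Gamma^k$-components.

**Lemma 3 [Encoding].** *Let $\mathcal C\subseteq\Gamma^{\mathbb N}$ be effectively closed. There is a finite set $\Theta$ with the following property. For every $k\ge1$ there are integer polynomials $L_0$, $\alpha(a)$, $\beta(a)$ in a variable $\zeta$, indexed by $a\in\Sigma=\Gamma^k\times\Theta$, such that for all sufficiently small $\zeta>0$ the data sequences of the zeros of*
$$L(w)=L_0+\sum_{t\ge1}\big(\zeta^t\alpha(w_t)+\zeta^{(k+1)t}\beta(w_t)\big),\qquad w\in\Sigma^{\mathbb N},\tag{4}$$
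*are exactly the elements of $\mathcal C$. The construction is effective in $k$ and an enumeration defining $\mathcal C$.*

**Proof** is in Appendix B. □

We will make the excess cost $G_c-B$ equal to $\rho L^2$ on the relevant plans, and positive on all others. A randomized policy then cannot meet the budget by averaging errors of opposite signs. Since $\Theta$ does not depend on $k$, the auxiliary symbols can occupy an arbitrarily small fraction of the actions. This is what makes the threshold in Theorem 3 exact.

### A. Six states

For a vector reward $r:\mathcal S\times\mathcal A\to\mathbb Q^d$, the *achievable set* consists of the vectors $\sum xR$ with $x$ feasible in (1).

**Theorem 1 [Universality].** *Fix a rational $\rho\in(0,1)$. For $\mathcal K\subseteq\mathbb R^d$ the following are equivalent:*

*(i) $\mathcal K$ is the achievable set of an instance with observation probability $\rho$;*

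*(ii) $\mathcal K$ is nonempty, compact, convex and effectively closed;*

*(iii) $\mathcal K$ is the achievable set of such an instance with six states, positive transition probabilities, and a reward depending only on the action.*

*In particular, the optimal values are exactly the upper semicomputable reals.*

**Proof** is in Appendix C. □

At $\rho=1$, by contrast, every achievable set is a rational polytope.

**Theorem 2 [No effective duality].** *Fix a rational $\rho\in(0,1)$, and consider six-state instances with positive transition probabilities.*

*(i) No algorithm determines $V$ under the promise that $V\in\{0,1\}$.*

*(ii) There is an instance whose dual is not solvable and which has the following property. For all uniformly computable upper bounds $v_K\ge V$, and every computable sequence of positive rationals $\varepsilon_K\downarrow0$,*
$$v_K-V>\varepsilon_K\quad\text{for all sufficiently large }K.$$
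*This applies to $v_K=V_K$ and to $v_K=D(K)$.*

*(iii) Given feasibility, solvability of the dual is $\Sigma^0_2$-complete.*

*(iv) Some unconstrained instance has no optimal stationary policy whose probabilities $\pi(a|b)$ are computable from $(b,a)$.*

**Proof** is in Appendix D. □

By (i), no rule for choosing the truncation level, adaptive or otherwise, guarantees a prescribed accuracy under A.1–3.

### B. A fixed number of actions

**Theorem 3 [Erasure threshold].** *Fix $m\ge2$ and a rational $\rho\in(0,1)$. Consider instances with $m$ actions and any finite number of states.*

*(i) If $\rho<1-1/m$, every upper semicomputable real is an optimal value.*

*(ii) If $\rho\ge1-1/m$, no optimal value is Martin-Löf random.*

*(iii) In both cases, some optimal value is not computable.*

**Proof** is in Appendices E and F. □

For example, $-\Omega$ is the value of a two-action instance exactly when reports are erased with probability greater than one half. The first $n$ actions of a plan offer $m^n$ choices and determine its reward to within $O(q^n)$, which explains the product $mq$. The boundary case $mq=1$ needs a further counting argument.

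## V. Wireless Channel Application

In the wireless model of [1], actions do not affect transitions. This rules out noncomputable values. Indeed, all invariant measures then have the same belief marginal, with geometric age. If the instance is strictly feasible, Lemma 2 applies. Otherwise, an optimal policy takes, at each belief, the most rewarding action among those of least cost. These are comparisons of rationals, so summing over ages below $K$ gives $V$ to within $q^K\|r\|$.

Dual solvability can still fail if the cost depends on the state. Take the channel matrix of [1],
$$P=\begin{pmatrix}0.7&0.3\\0.1&0.9\end{pmatrix},$$
whose stationary law is $(1/4,3/4)$. Action $0$ has zero reward and cost. Action $1$ has reward $1$ and cost vector $(3,-1)^\top$, an eigenvector of $P$ with eigenvalue $0.6$. At age $\eta$, its expected cost is $3(0.6)^\eta$ after observing state 1, and $-(0.6)^\eta$ after observing state 2. Let
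$$B=-\frac{3\rho}{4(1-0.6q)}.$$
The only feasible stationary policy uses action $1$ exactly when the last observed state is 2. Thus $V=3/4$, whereas
$$D(\lambda)=\frac34+\frac\rho4\sum_{\eta\ge0}q^\eta\max\{0,\,1-3\lambda(0.6)^\eta\}>V\quad\text{for every }\lambda\ge0 .$$
There is no duality gap, but no optimal multiplier exists.

## VI. Conclusion

For feasible recurrent IOMDPs with rational data and one constraint, duality and truncation give convergent upper bounds on the value. Without strict feasibility, being a limit of computable upper bounds is the only restriction on that number, already with six states. With $m\ge2$ actions and unrestricted state space, it is the only restriction precisely when $\rho<1-1/m$.

## VII. Future Work

We do not know whether noncomputable values occur with two to five states. For $\rho\ge1-1/m$, Theorem 3 does not describe the set of values completely. Its part (ii) is proved for one constraint, and the case of several constraints remains open.

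## VIII. Appendix

### A. Proofs of Lemmas 1 and 2

We use the following case of Sion's theorem [15]: maximum and infimum can be interchanged for a separately continuous, separately affine function on a product of convex sets, if the maximizing set is compact.

**Proof of Lemma 1(i).** Define $x$ from any $\mu$ by the stated formula. Its belief marginal is $\rho\sum_{t\ge0}q^t\operatorname{law}(b_t)$. One application of $Q$ to $x$ gives
$$\rho\sum_i\Big(\int T\,d\mu\Big)_i\delta_{e_i}+\rho\sum_{t\ge1}q^t\operatorname{law}(b_t).$$
Hence $x$ is invariant exactly when $\mu$ is balanced.

Conversely, let $x(b,a)=\bar x(b)\pi(a|b)$ be invariant. Put $\nu=\sum x(b,a)\,bP_a$, regarded as a law on the beliefs $e_i$. Let $H$ be the kernel $b\mapsto bP_a$ with $a\sim\pi(\cdot|b)$. Invariance reads $\bar x=\rho\nu+q\bar xH$, so $\bar x=\rho\sum_tq^t\nu H^t$. Thus $x$ arises from the measure $\mu$ that draws $s\sim\nu$ and $a_t\sim\pi(\cdot|b_t)$. The formula for averages follows by summation.

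**Proof of part (ii).** Suppose that each state of a nonempty set $S'$ has a plan with $T(\omega)$ supported on $S'$. Since $T(\omega)\ge\rho e_sP_{a_0}$, the first actions of these plans keep the fully observed chain in $S'$. By A.2, $S'=\mathcal S$. This proves both the irreducibility and the assertion about supports. Weighting the plans $\omega_s$ by the stationary law of their matrix gives a balanced measure.

**Proof of part (iii).** Sion's theorem gives (3) with an infimum. Adding a constant to $y$ has no effect, so normalize $y(1)=0$. Choose $\omega_s\in Z$ for each $s$. Irreducibility and compactness give
$$\delta:=\min_{y(1)=0,\ \|y\|=1}\ \max_s\Delta(\omega_s)y>0.$$
The maximum in (3) is at least $\delta\|y\|-\|f\|$, and is at most $\|f\|$ at $y=0$. The infimum is therefore attained with $\|y\|\le2\|f\|/\delta$.

If $Z$ contains all plans, choose constant-action plans. Their matrix is rational, so $\delta$ can be computed. Truncating the sums in (3) then computes $g(f)$ to any accuracy. □

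**Proof of Lemma 2.** Sion's theorem on the compact set of balanced measures gives $V=\inf D$.

Fix $\lambda$, put $f=r-\lambda c$, and let $y$ attain (3) over all plans. Integrating (2) against invariant measures gives $\psi\ge g(f)$. For the converse, set
$$\phi(b)=\sup_{a_0,a_1,\dots}\ \sum_{t\ge0}q^t\big(b_tf(\cdot,a_t)-g(f)+b_{t+1}y\big),\qquad b_0=b.$$
This function is bounded, and $\rho\phi(e_s)\le y(s)$ by (3). Moreover,
$$\phi(b)\ge bf(\cdot,a)-g(f)+bP_ay+q\phi(bP_a).$$
So (2) holds with $\psi=g(f)$, and the least dual objective at $\lambda$ is exactly $D(\lambda)$. Under strict feasibility, the continuous function $D$ tends to infinity and hence attains its infimum.

Truncating a feasible balanced measure gives $V_K\ge V$. Next, extend an optimizer of the truncated LP arbitrarily to a measure $\mu$ on plans. Then $\int\Delta\,d\mu$ is a difference of two nonnegative vectors of mass $q^K$. Also $\int G_c\,d\mu\le B+2q^K\|c\|$. Integrating $G_f+\Delta y\le g(f)$ yields
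$$V_K\le D(\lambda)+2q^K\big(\|r\|+\lambda\|c\|+\|y\|\big).$$
The remaining assertions follow. □

### B. Proof of Lemma 3

*Rows.* Put $p=k+1$. Given $z\in\Gamma^{\mathbb N}$, assign a datum to each position $n\ge1$. Position 1 holds a marker $\star$, and positions $2,\dots,k$ hold a marker $\circ$. For $t\ge1$, position $pt$ copies position $t$, and position $pt+i$ holds $z_{k(t-1)+i}$ for $1\le i\le k$.

Row $j\ge0$ consists of the positions in $[p^j,p^{j+1})$. It has length $n=kp^j$ and exactly $k$ markers, and $\star$ occurs only at its start. It contains each of $z_1,\dots,z_{n-k}$ once: the symbol introduced at $pt+i$ occupies the unique position of the form $p^e(pt+i)$ in the row.

*A verifier independent of $k$.* On a row of length $n$, the verifier counts the markers to learn $k$. It runs the enumeration of forbidden prefixes for $\lfloor\log_2n\rfloor$ steps. It rejects if one of the listed words is a prefix of $z_1\cdots z_{n-k}$, and accepts otherwise.

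Locating these symbols needs only arithmetic on $O(\log n)$-bit integers. The verifier can therefore be implemented by a deterministic one-tape machine, independent of $k$, that stays on its input cells, senses their ends, and writes only on a separate work track. If $z\in\mathcal C$, it accepts every row. Otherwise it rejects all sufficiently long rows.

*Updating a row.* A *cell* is a datum together with either the symbol "idle" or a configuration symbol, that is, a work symbol with an optional machine state. The *update* of a word of cells preserves its data and is defined as follows.

- If the non-idle cells, read in order, form a nonhalting configuration, replace it by its successor.
- If there are no non-idle cells, or they form an accepting configuration, write the initial configuration on the entire word.
- Otherwise the update is undefined.

Start with row 0 idle. Obtain each subsequent row by updating the current row and inserting $k$ idle cells, carrying the new data, after every cell. Insertions do not disturb a running computation. After each acceptance the verifier restarts on a longer row. Hence this process continues forever exactly when $z\in\mathcal C$.

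One machine step is a local condition on the non-idle cells. Consequently a deterministic finite automaton, independent of $k$, can read pairs $(X,X')$ of cells and recognize whether the second word is the update of the first. Modify it in two ways. A transition is undefined if $X$ and $X'$ have different data. On the datum $\star$, a transition is undefined unless the current state is accepting, in which case it acts as from the initial state. Start this automaton in an accepting state $\sigma'_0$. It now checks successive rows.

Let $\Theta$ be the set of triples $(X,X',\sigma)$ for which the transition from $\sigma$ is defined. Write $\sigma'$ for the resulting state.

*One equation.* Let $w\in\Sigma^{\mathbb N}$ have data sequence $z$ and $\Theta$-components $(X_t,X'_t,\sigma_t)$. Put $\hat X_{pt}=X'_t$. For $p\nmid n$, let $\hat X_n$ be the idle cell carrying the datum of position $n$. Consider the conditions
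$$X_n=\hat X_n,\qquad \sigma_n=\sigma'_{n-1}\qquad(n\ge1).\tag{5}$$
Under (5), induction shows that $X_n$ carries the datum of position $n$. The automaton therefore checks every row, and (5) says precisely that $w$ records an infinite run of the process above. Thus $z\in\mathcal C$ exactly when some $w$ with data $z$ satisfies (5).

Number the cells $0,\dots,J-1$, and number the automaton states by integers. The integers
$$d_n=X_n-\hat X_n+J(\sigma_n-\sigma'_{n-1})$$
are bounded in absolute value by a constant $d_*$, and they all vanish exactly when (5) holds. If $\zeta<1/(d_*+1)$, the first nonzero term of $L(w):=\sum_n\zeta^nd_n$ dominates the rest. Hence $L(w)=0$ is equivalent to (5). Regrouping gives (4), with
$$L_0=-\sum_{n=1}^k\zeta^n\hat X_n-J\zeta\sigma'_0,\qquad \alpha(w_t)=X_t+J(\sigma_t-\zeta\sigma'_t),\qquad \beta(w_t)=-X'_t-\sum_{i=1}^k\zeta^i\hat X_{pt+i}.$$
The last two expressions depend only on the letter $w_t$. □

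### C. Proof of Theorem 1

*Five registers.* Take $\zeta$ rational and $p=k+1$. Let $L_t$ be the partial sum of (4) through index $t$, and put
$$u_t=\big(L_{t-1}\zeta^t,\ L_{t-1}\zeta^{pt},\ \zeta^{2t},\ \zeta^{(p+1)t},\ \zeta^{2pt}\big).$$
For a letter $a$, write $\alpha=\alpha(a)$ and $\beta=\beta(a)$. Define a matrix $M_a$ and a column $\gamma_a$ by their action on $u=(u^1,\dots,u^5)$:
$$uM_a=\big(\zeta(u^1+\alpha u^3+\beta u^4),\ \zeta^p(u^2+\alpha u^4+\beta u^5),\ \zeta^2u^3,\ \zeta^{p+1}u^4,\ \zeta^{2p}u^5\big),$$
$$u\gamma_a=2\alpha u^1+2\beta u^2+\alpha^2u^3+2\alpha\beta u^4+\beta^2u^5 .$$
Then $u_{t+1}=u_tM_{w_t}$ and $u_t\gamma_{w_t}=L_t^2-L_{t-1}^2$. Therefore
$$\sum_{t\ge1}u_1M_{w_1}\cdots M_{w_{t-1}}\gamma_{w_t}=L(w)^2-L_0^2.\tag{6}$$
All entries of $M_a$ are $O(\zeta)$.

*Stochastic embedding.* Consider any rational system $(u,M_a,\gamma_a)$ of dimension $n-1$. Let $\bar b$ be the uniform row vector of length $n$. Put $U=[\,I\mid-\mathbf 1\,]$, and let $U'$ be the $n\times(n-1)$ matrix with entries $\mathbf 1_{\{i=j\}}-1/n$. Then $U\mathbf 1=0$, $UU'=I$ and $\bar bU'=0$. For rational $\varepsilon>0$, define
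$$\hat P_a=\mathbf 1\bar b+q^{-1}U'M_aU,\qquad \hat b=\bar b+\varepsilon uU,\qquad \hat c(\cdot,a)=(\varepsilon q)^{-1}U'\gamma_a.\tag{7}$$
For small $M_a$ and $\varepsilon$, the vector $\hat b$ and the rows of $\hat P_a$ are probability vectors as close to uniform as desired. Starting from $b_1=\hat b$, the recursion $b_{t+1}=b_t\hat P_{a_t}$ gives $b_t=\bar b+\varepsilon q^{1-t}uM_{a_1}\cdots M_{a_{t-1}}U$. Hence
$$\sum_{t\ge1}q^tb_t\hat c(\cdot,a_t)=\sum_{t\ge1}uM_{a_1}\cdots M_{a_{t-1}}\gamma_{a_t}.\tag{8}$$

*The six-state model.* Let $\mathcal C$ be nonempty and effectively closed. Apply Lemma 3 with $k=1$, and then (7) with $n=6$ and $u=u_1$. Choose the parameters so that all probabilities lie in $(0,1/4]$ and $\zeta^2<q$. Put $\Lambda=\|\hat c\|$ and fix an integer $N>4\Lambda/\rho$.

The actions are the letters of $\Sigma$, with transitions $\hat P_a$ and costs $\hat c$, together with six actions "claim $i$". Claim $i$ costs $-N$ in state $i$ and $N$ elsewhere. After any claim, the next state has law $\hat b$. All transitions are positive, so A.2 holds. Set
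$$B=-\rho(N+L_0^2).$$

Call a plan *proper* if it first claims the observed state and then uses only letters $w_1,w_2,\dots$. By (6) and (8), a proper plan satisfies
$$G_c-B=\rho L(w)^2.\tag{9}$$
Every other plan has $G_c>B$. To see this, note that at positive ages all belief coordinates are at most $1/4$, so a claim has expected cost at least $N/2$.

- If the first action is not the correct claim, every expected stage cost is at least $-\Lambda$. Hence $G_c\ge-\Lambda>B$.
- Otherwise, let $t\ge1$ be the first later age at which a claim is used. The contribution to $G_c$ from age $t$ onward is at least $q^t(\rho N/2-\Lambda)>q^t\Lambda$. Continuing with letters would contribute at most $q^t\Lambda$. So this plan costs strictly more than a proper one.

Call a plan *valid* if it is proper and $L(w)=0$. A balanced measure is feasible exactly when it is supported on valid plans. By Lemma 1(ii), every zero $w$ of $L$, used after every observation, gives such a measure.

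*(ii) implies (iii).* The greedy expansion gives the following elementary fact: for $0<\theta<1$ and an integer $M$ with $(M+1)\theta\ge1$,
$$\Big\{\sum_{t\ge1}\theta^{t-1}z_t:\ z_t\in\{0,\dots,M\}\Big\}=\Big[0,\frac M{1-\theta}\Big].\tag{10}$$
Take $\Gamma=\{0,\dots,M\}^d$ with $(M+1)q\ge1$. Choose $r_0\in\mathbb Q^d$ and a rational $r_1>0$ so that the range of
$$\operatorname{val}(z)=r_0+r_1\rho\sum_{t\ge1}q^tz_t$$
is a cube containing $\mathcal K$. The set $\mathcal C=\operatorname{val}^{-1}(\mathcal K)$ is effectively closed: forbid a prefix once its cube of possible values lies in one of the enumerated balls.

In the model for $\mathcal C$, give claims reward $r_0$, and give a letter with datum $z$ reward $r_0+r_1z$. A valid plan has $G_r=\operatorname{val}(z)$, where $z$ is its data sequence. Every point of $\mathcal K$ is thus achievable. Every achievable vector is an average of points of $\mathcal K$, and so lies in $\mathcal K$.

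*The remaining implications.* Clearly (iii) implies (i). Under (i), Lemma 1 shows that $\mathcal K$ is nonempty, compact and convex. For $\ell\in\mathbb Q^d$, let $V_K(\ell)$ be the truncated value for the reward $\ell\cdot r$. By Lemma 2, the rational open half-spaces $\{v:\ell\cdot v>V_K(\ell)\}$ exhaust the complement of $\mathcal K$. This gives (ii).

Finally, an upper semicomputable $v$ is the maximum of the effectively closed interval $[\lfloor v\rfloor,v]$. □

### D. Proof of Theorem 2

**Proof of part (i).** Given a Turing machine, let $\mathcal K=\{0\}$ if it halts and $\mathcal K=[0,1]$ otherwise. An enumeration of the complement can be produced from the machine. The construction of Appendix C is effective, so determining $V$ would decide halting.

**Proof of part (ii).** Take $V=-\Omega$. The dual is not solvable, by Lemma 2(ii). Let $K_n$ be the least $K$ with $\varepsilon_K\le2^{-n}$, and put $\bar v_n=\min_{K\le K_{n+1}}v_K$. If $v_K-V\le\varepsilon_K$ for some $K_n\le K<K_{n+1}$, then $V\in[\bar v_n-2^{-n},\bar v_n]$. These intervals can be computably enclosed in rational intervals of length $2^{2-n}$. Since $V$ is random, this happens for only finitely many $n$, and hence only finitely many $K$.

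**Proof of part (iii).** The convex function $D$ attains its infimum exactly when $D(n)\le D(n+1)$ for some integer $n\ge0$. By Lemma 1(iii), this is a $\Sigma^0_2$ condition.

For hardness, let $E\subseteq\{1,2,\dots\}$ be c.e. Use the six-state model with $\Gamma=\{0,1\}$, $r_0=0$, $r_1=1$ and
$$\mathcal C_E=\{z\in\{0,1\}^{\mathbb N}:z_t=0\text{ for all }t\in E\}.$$
Then $V=\rho\sum_{t\ge1,\,t\notin E}q^t$. We show that the dual is solvable exactly when $E$ is finite.

Suppose $E$ is finite. The plans earning reward 1 at some age in $E\cup\{0\}$ form a compact set containing no valid plan. On this set $G_c-B\ge\delta$ for some $\delta>0$, while $G_r\le1$. All other plans have $G_r\le V$. Thus $G_r-(G_c-B)/\delta\le V$ everywhere, and $D(1/\delta)=V$.

Suppose $E$ is infinite. Take a zero of $L$ whose data are 1 exactly outside $E$, and change the datum at one index $t\in E$ to 1. The resulting proper plans have $G_r=V+\rho q^t$. By (4) and (9), they have $G_c-B=O(\zeta^{2t})$. They carry a balanced measure, so
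$$D(\lambda)\ge V+\rho q^t-\lambda\,O(\zeta^{2t}).$$
Since $\zeta^2<q$, taking $t$ large gives $D(\lambda)>V$ for every $\lambda$.

**Proof of part (iv).** There is a nonempty effectively closed $\mathcal C\subseteq\{0,1\}^{\mathbb N}$ with no computable element [14]. In its six-state model, drop the constraint and maximize the reward $-c$. For an optimal stationary policy $\pi$, the measure constructed in Lemma 1(i) is supported on valid plans and gives positive mass to every initial state.

If $\pi$ were computable, we could start from $e_1$ and repeatedly search for an action of positive probability at the current belief. Every prefix of the resulting computable plan would have positive measure. The plan would be valid, and its data would be a computable element of $\mathcal C$. □

### E. Proof of Theorem 3, parts (i) and (iii)

Let $\mathcal A=\{0,\dots,m-1\}$ and fix $\kappa\ge1$. Identify $\Gamma=\mathcal A^\kappa$ with $\{0,\dots,m^\kappa-1\}$ by base-$m$ notation. Put $\theta=q^{\kappa+1}$. For each nonempty effectively closed $\mathcal C\subseteq\Gamma^{\mathbb N}$, we construct an $m$-action instance with value
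$$v(\mathcal C)=\max_{z\in\mathcal C}\sum_{t\ge1}\theta^{t-1}z_t.\tag{11}$$

*Spelling the letters.* Take $\Theta$ from Lemma 3, and then choose $k$ with $m^k\ge|\Theta|$. A *frame* consists of $\kappa$ data actions followed by one auxiliary action. A surjection $\mathcal A^k\to\Theta$ lets $k$ frames spell any letter of $\Sigma$. Denote the resulting surjection by $\operatorname{dec}:\mathcal A^\ell\to\Sigma$, where $\ell=k(\kappa+1)$.

Take one copy of $\mathbb Q^5$ for each word $v\in\mathcal A^{<\ell}$ and for each waiting symbol $*_1,\dots,*_\kappa$. Let $*_0$ denote the empty word, and let $[u;v]$ denote $u$ placed in copy $v$. For rational $\tau>0$, define
$$
\begin{aligned}
[u;*_j]\tilde M_a&=\tau[u;*_{j-1}]&&(j\ge1),\\
[u;v]\tilde M_a&=\tau[u;va]&&(|v|<\ell-1),\\
[u;v]\tilde M_a&=\tau^{1-\ell}[uM_{\operatorname{dec}(va)};*_0]&&(|v|=\ell-1).
\end{aligned}
$$
Set $[u;v]\tilde\gamma_a=\tau^{1-\ell}u\gamma_{\operatorname{dec}(va)}$ in the last case, and zero in the others.

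Start this system from $\tau^{-j}[u_1;*_j]$, where $0\le j\le\kappa$. It ignores $j$ actions and then decodes the rest into a sequence $w$. The powers of $\tau$ cancel, so by (6) its total output is $L(w)^2-L_0^2$.

Choosing first $\tau$ and then $\zeta$ small makes every $\tilde M_a$ arbitrarily small, without changing the dimension. Apply (7), with one common $\varepsilon$, to obtain $\hat P_a$, $\hat c$ and starting laws $\hat b^0,\dots,\hat b^\kappa$. Take the probabilities close enough to uniform that all entries of $\hat b^j$ and of $m\hat P_a(i,\cdot)-\hat b^j$ are positive.

*Resetting without extra actions.* A state is a triple $(i,\xi,j)$. Here $i$ is a state of the embedded system, $\xi\in\mathcal A$, and $j\in\{0,\dots,\kappa\}$ is a clock. At every step the clock decreases by one modulo $\kappa+1$, and $\xi$ is redrawn uniformly and independently. Put $\Lambda=\|\hat c\|$ and fix an integer $N>2\Lambda/\rho$. The remaining dynamics and the cost are:

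| Action | Law of the next $i$ | Cost |
|---|---|---|
| $a=\xi$ | $\hat b^j$ | $-N$ |
| $a\ne\xi$ | $\dfrac{m\hat P_a(i,\cdot)-\hat b^j}{m-1}$ | $\dfrac{m\hat c(i,a)+N}{m-1}$ |

Every state with the next clock value has positive probability, so A.2 holds.

At positive ages of any plan, $\xi$ is uniform and independent of $i$. Averaging over $\xi$ gives exactly $\hat P_a$ and $\hat c$. Set $B=-\rho(N+L_0^2)$. A plan with $a_0=\xi$ satisfies (9), by (8). A plan with $a_0\ne\xi$ has $G_c\ge-2\Lambda>B$. The feasible measures are therefore the balanced measures on plans that play $\xi$, then $j$ arbitrary actions, and then spell a zero of $L$. Such measures exist by Lemma 1(ii).

*The reward.* At clock $j\ge1$, let action $a$ earn $q^{j-\kappa}m^{j-1}a$. At clock 0 the reward is zero. Frames start at clock $\kappa$, and a frame with datum $z$ starting at age $t$ contributes $\rho q^tz$ to $G_r$.

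Among the plans just described, the best reward from $(i,\xi,j)$ is therefore $v_{\xi,j}+\rho q^{j+1}v(\mathcal C)$. Here $v_{\xi,j}$ is the rational reward from playing $\xi$ and then playing $m-1$ at the $j$ waiting steps.

Under every balanced measure, the observed pair $(\xi,j)$ is uniform. Indeed, $\xi$ is freshly drawn, and successive observed clocks form an irreducible random walk on $\mathbb Z_{\kappa+1}$ that does not depend on the actions. Thus $V=v_0+v_1v(\mathcal C)$ with rational $v_0$ and $v_1>0$. Replacing $r$ by $(r-v_0)/v_1$ gives (11).

**Proof of part (i).** If $mq>1$, choose $\kappa$ with $m^\kappa q^{\kappa+1}\ge1$. By (10), the sums in (11) cover $[0,1]$ as $z$ ranges over $\Gamma^{\mathbb N}$. For an upper semicomputable $v\in[0,1]$, the set $\mathcal C=\{z:\sum_t\theta^{t-1}z_t\le v\}$ is nonempty and effectively closed, and $v(\mathcal C)=v$. Adding an integer to the reward gives every upper semicomputable real.

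**Proof of part (iii).** Take $\kappa=1$ and $\mathcal C=\mathcal C_E$, with $E$ the halting set. If $v(\mathcal C)$ were computable, so would be $\sum_{t\in E}\theta^{t-1}$. We could then decide whether $t\in E$ by enumerating $E$ until the remaining sum is certified to be below $\theta^{t-1}$. □

### F. Proof of Theorem 3, part (ii)

Fix an instance with $mq\le1$. If it is strictly feasible, $V$ is computable and hence not random. Assume therefore that $B$ is the minimal cost. The algorithm below may contain finitely many rational constants depending on this instance.

*The feasible plans.* Lemma 1(iii), applied to $-c$, gives a vector $h$ with $h(1)=0$ such that
$$F(\omega):=G_c(\omega)+\Delta(\omega)h-B\ge0\quad\text{for all plans }\omega .$$
A balanced measure is feasible exactly when it is supported on $Z=\{F=0\}$. Thus $Z$ contains a plan for each state, and $V=g_Z(r)$.

The vector $h$ is unique. If $h'$ has the same properties, both versions of $F$ vanish on the support of a feasible measure. Lemma 1(ii) then shows that $h-h'$ is fixed by an irreducible stochastic matrix. It is constant, and hence zero.

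It follows that $h$ is computable. In a rational box containing it, $h$ is the only point at which the computable function $h'\mapsto\min_\omega(G_c+\Delta h'-B)$ is nonnegative. Discard sub-boxes on which this function is certified to be negative. By compactness, the remaining region eventually has any prescribed small diameter.

*Counting prefixes.* A prefix $u=(s;a_0,\dots,a_{n-1})$ of length $n$ determines a rational belief $b_u=b_n$. For a continuation $w=(w_0,w_1,\dots)$,
$$F(uw)=F_u+q^nb_u\boldsymbol\alpha(w),\qquad \boldsymbol\alpha(w)=\rho\sum_{t\ge0}q^tP_{w_0}\cdots P_{w_{t-1}}\big(c(\cdot,w_t)+P_{w_t}h\big),$$
where $F_u$ does not depend on $w$. Let $W$ be the span of the differences $\boldsymbol\alpha(w)-\boldsymbol\alpha(w')$. Call $u$ *flat* if $F$ is constant on its extensions, equivalently if $b_uW=0$. Call $u$ *mixed* if it is not flat and has an extension in $Z$. Every prefix of a mixed prefix is mixed.

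The seminorm $|b|_*=\max_{w,w'}b(\boldsymbol\alpha(w)-\boldsymbol\alpha(w'))$ has kernel $W^\perp$. Equivalence of norms in finite dimension gives $|bv|\le\Lambda_1|b|_*\|v\|$ for all $b$ and all $v\in W$. If $w,w'$ share their first $j$ letters, then $\|\boldsymbol\alpha(w)-\boldsymbol\alpha(w')\|\le\Lambda_2q^j$. Fix $j\ge1$ with $\Lambda_1\Lambda_2q^j<1$.

Let $u$ be non-flat, of length $n$. Since $F\ge0$, some extension $uw$ has $F(uw)\ge q^n|b_u|_*>0$. Every plan sharing its first $n+j$ actions and its initial state satisfies
$$F\ge q^n|b_u|_*(1-\Lambda_1\Lambda_2q^j)>0 .$$
So at least one of the $m^j$ extensions of $u$ by $j$ actions is not mixed. The number $N_i$ of mixed prefixes of length $ij$ therefore satisfies
$$N_i\le|\mathcal S|(m^j-1)^i.\tag{12}$$

*Recognizing prefixes.* The rational vectors $b$ with $bW=0$ form a subspace of $\mathbb Q^{\mathcal S}$. The rational linear relations among $1$ and the coordinates of $h$ also form a finite-dimensional rational space. Store a basis of each.

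The first basis decides whether $u$ is flat. For a fixed action $a$, the number $F(uaaa\cdots)$ is a rational linear combination of $1$ and the coordinates of $h$, with coefficients computable from $u$. The second basis therefore decides whether a flat prefix has its extensions in $Z$.

For a non-flat $u$, having no extension in $Z$ means $\min_wF(uw)>0$. Since $h$ is computable, this is eventually detected whenever it holds. Knowing $N_i$ tells us when all such prefixes of length $ij$ have been found. This use of a count as advice is the idea behind Barzdin's lemma [14].

*Covering the value.* Fix an integer $Y$ bounding the norm of a minimizer in (3) for $g_Z(r)$. For every $i\ge1$ and every integer $0\le N\le|\mathcal S|(m^j-1)^i$, run the following procedure, all in parallel.

1. List the non-flat prefixes of length $n=ij$. Delete them one at a time as they are found to have no extension in $Z$. Proceed only when exactly $N$ remain.
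2. Add the flat prefixes of length $n$ whose extensions lie in $Z$. Complete all listed prefixes with a constant action, obtaining a finite set of plans $Z'$.
3. If $Z'$ is nonempty, compute the rational number
$$v=\min_{\|y\|\le Y}\ \max_{\omega\in Z'}\big(G_r(\omega)+\Delta(\omega)y\big).$$
Output the closed interval with center $v$ and radius $2(\|r\|+Y)q^n$.

For $N=N_i$, the procedure terminates, and $Z'$ and $Z$ have the same prefixes of length $n$. For plans with a common prefix of this length, the values of $G_r+\Delta y$ differ by at most $2(\|r\|+Y)q^n$. By (3), the output interval contains $V$.

Thus $V$ lies in an output interval for every $i$. By (12), the total length of all output intervals is at most
$$4(\|r\|+Y)\sum_{i\ge1}\big(1+|\mathcal S|(m^j-1)^i\big)q^{ij}.$$
This is finite because $(m^j-1)q^j<(mq)^j\le1$. Hence $V$ is not Martin-Löf random. □
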